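# Optimal Layered Synthesis of Gaussian Trees over Quantum Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of a tree network must output samples of a nonsingular Gaussian vector, each vertex its own coordinates, with vanishing total variation error. They have unlimited private randomness, one rate-limited random source seen by all of them, and a noiseless rate-limited quantum link on each edge. We determine the rate region for every tree and every nonsingular covariance matrix. Outside the region the error tends to one exponentially fast, even for interactive protocols. The region is described by one auxiliary covariance matrix shared by all edges, and it is attained by a Gaussian codebook and a single top-down pass. Sign inputs and signed amplitudes give no further saving. For a latent Gaussian tree with no common source, each edge rate has a closed form. For networks with cycles the converse still holds, and it is tight up to a factor in the link rates that is logarithmic in the number of vertices.

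## I. Introduction

Suppose that several processors must generate a random vector with a given law, and that each produces only some of its coordinates. All dependence among the coordinates must then come from resources that the processors share.

Moharrer, Wei, Amariucai and Deng [1] studied this task for latent Gaussian trees. Their scheme passes randomness down the tree layer by layer, and it uses the unidentifiable signs of the hidden variables as an additional input. They give achievable rates and claim no converse. This leaves three questions. How much must cross each edge? Is one top-down pass optimal? Can freedom in the signs lower the cost?

We answer these questions when the edges may carry quantum states. The target and the outputs remain classical. Classical protocols are a special case, so our converse applies to them too.

### A. Motivating Case Study

Take the first tree in [1]. The hidden node $Y_1$ is adjacent to the outputs $X_1,X_2$, the hidden node $Y_2$ is adjacent to $X_3,X_4$, and $Y_1$ is adjacent to $Y_2$. Give the leaf edges correlation $0.8$ and the middle edge correlation $0.5$. Put a processor at each vertex, with no common source.

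The two pairs of outputs have mutual information $0.083$ nats. A classical middle link needs at least their Wyner common information, which is $0.412$ nats per sample. With quantum links, a root can prepare the wave function $\sqrt{p(x)}$, where $p$ is the target density, and send each branch its compressed share. The middle link then needs $0.179$ nats.

A sign ambiguity appears here, and it is much larger than the one in [1]. Any function $\pm\sqrt{p(x)}$ gives the same samples, with a separate sign at every point $x$. Complex and vector values are allowed too, and they may be chosen jointly over a long block of samples.

This freedom can matter. For the uniform law on the off-diagonal cells of a $3\times3$ table, the positive square root has entanglement entropy $0.868$, while an antisymmetric choice of signs gives $\log 2=0.693$. We show that for Gaussian targets it never helps. In particular, $0.179$ is optimal above.

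### B. Related Works

Synthesis from a common source goes back to Wyner [2], and its achievability proofs rest on soft covering [3], [4]. Gaussian cases are solved in [5], [6]. The determinant problem that arises for latent stars is analyzed in [7].

Quantum communication can lower the cost of sampling [8]. For two parties and finite-dimensional targets, the entanglement rate needed is the regularized entanglement of purification [9]. This is a limit of optimizations over growing blocks, and the limit cannot be dropped in general [10]. For one sample of two bits the positive square root is optimal [11]. In the study of free fields in [12], optimality of Gaussian purifications is assumed. Yamasaki, Soeda and Murao [13] find the cost of distributing a *given* pure state over a tree, and our achievability proof uses the same principle. Our converse must cover every state whose outcomes have approximately the right law.

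Sharp Gaussian lower bounds on entanglement are proved by Giedke et al. [14] and Adesso [15]. They use both position and momentum statistics, whereas only the law of the outputs is prescribed here. Like [15], we reduce a second variation to a sum over pairs of Schmidt coefficients. Entanglement lost under local measurement is also the quantity bounded, in a discrete setting, by Fang [16].

We borrow three further tools: Eldan's stochastic localization [17], the rotation argument of Geng and Nair [18], and the change of measure method of Tyagi and Watanabe [19].

### C. Contributions

- For every nonsingular Gaussian vector on a tree, we find the whole tradeoff between the common source rate and the quantum link rates, with an exponential strong converse (Theorem 3). It does not follow from treating the edges separately (Example 1).
- We bound the entanglement consumed in drawing one nearly Gaussian sample, uniformly over the dimension of the state (Theorem 1). We then show that Gaussian choices minimize every weighted sum of the costs of the cuts and the common source (Theorem 2).
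- For latent Gaussian trees with no common source, we give the optimal rates in terms of the edge correlations (Corollary 1).
- For any connected network with vertex set $V$, we determine the region up to a factor $O(\log|V|)$ in the link rates (Theorem 4).

### D. Paper Organization

Section II defines the model. Section III studies the cost of a cut, and Section IV gives the rate regions. Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

### A. The signal model

Let $(V,E)$ be a finite connected graph with $|V|\ge2$. The target is $\mathbf X\sim N(0,\Sigma)$ on $\mathbb R^n$, with $\Sigma\succ0$. Each coordinate is owned by one vertex. A vertex may own any number of coordinates, and it is *hidden* if it owns none. We do not assume that $\Sigma$ has any Markov property on the graph.

Logarithms are natural. We write $\gamma_K$ for the density of $N(0,K)$, $D(\cdot\|\cdot)$ for relative entropy, and
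$$I(K)=\tfrac12\log\frac{\det\Sigma}{\det K}.$$

A *cut* is a set $U\subset V$. A vector in a tensor product of Hilbert spaces indexed by $V$ has a Schmidt decomposition $\sum_i\sqrt{p_i}\,a_i\otimes b_i$ across $U$. Here $p_i>0$, and $(a_i)$, $(b_i)$ are orthonormal families on the two sides. We call the $p_i$ the Schmidt weights and their number the Schmidt rank. For a unit vector, $-\sum p_i\log p_i$ is the entanglement entropy.

### B. Synthesis Approach Formulation

Let $R\ge0$ and $\mathbf Q=(Q_e)_{e\in E}\ge0$. An $(N,R,\mathbf Q)$ *scheme* has three stages.

1. A random variable $W$ with at most $e^{NR}$ values is shown to all vertices.
2. Starting from a product state, the vertices run a finite sequence of local quantum operations and transmissions, in either direction. The sequence is determined by $W$. The dimensions of all registers sent along edge $e$ have product at most $e^{NQ_e}$.
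3. Each vertex measures its memory and outputs $N$ samples of its coordinates.

Local memories are arbitrary separable Hilbert spaces, so private randomness is free. If $q$ is the law of all outputs, the *error* is $\sup_A|q(A)-\gamma_\Sigma^{\otimes N}(A)|$. The *rate region* $\mathcal R$ is the closure of the set of $(R,\mathbf Q)$ for which the error can be made to vanish as $N\to\infty$.

We write $Q(U)$ for the sum of $Q_e$ over the edges with exactly one end in $U$.

## III. Entanglement of Synthesis with Sign Ambiguity

### A. Properties of the cost of a cut

For $c\ge0$ put
$$G(c)=g\big(\sinh^2(c/2)\big),\qquad g(y)=(1+y)\log(1+y)-y\log y .$$
Differentiation gives
$$G'(c)=\frac{\theta}{\sinh\theta},\qquad\text{where }\operatorname{sech}\theta=\tanh c. \tag{1}$$
Hence $G$ is increasing and convex.

For $K\succ0$, let $\tanh c_1\ge\tanh c_2\ge\cdots$ be the canonical correlations, under $N(0,K)$, between the coordinates owned by $U$ and the others. Define
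$$S_U(K)=\sum_jG(c_j).$$
The sum is zero if one side owns no coordinate.

This cost measures the effect of a sign flip. Let $J$ be diagonal, with entry $+1$ at the coordinates owned by $U$ and $-1$ elsewhere. The eigenvalues of $K^{-1}JKJ$ are the numbers $e^{\pm2c_j}$, and any remaining ones equal one. If $K$ comes from a latent tree and $U$ is one side of an edge, then $JKJ$ is the covariance obtained by reversing the sign of that edge alone. Appendix A uses this description to prove the second part of the following lemma.

**Lemma 1.** *(1) The entanglement entropy of $\sqrt{\gamma_K}$ across $U$ is $S_U(K)$.*

*(2) The set*
$$\mathcal C=\big\{(R,(y_U)_{U\subset V}):\ \exists\,0\prec K\preceq\Sigma,\ R\ge I(K),\ y_U\ge S_U(K)\ \forall U\big\}$$
*is closed and convex.*

### B. Single cut case: entanglement consumed by one sample

An $m$-letter *amplitude* is a nonzero $\psi\in L^2(\mathbb R^{nm};\bigotimes_v\mathcal K_v)$, where the $\mathcal K_v$ are separable Hilbert spaces. A letter is one sample in $\mathbb R^n$. If $v$ owns $n_v$ coordinates, then $\psi$ is a vector in $\bigotimes_vL^2(\mathbb R^{n_vm};\mathcal K_v)$. Thus $\psi$ and each of its values $\psi(x)$ have Schmidt decompositions. In the rest of this section, amplitudes have finite Schmidt rank across every cut.

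Fix $\beta\in(0,1)$ and put $\alpha=1-\beta$. For a vector with Schmidt weights $p_1,\dots,p_d$ across $U$, let $\mathcal N_U=(\sum_ip_i^\alpha)^{1/\alpha}$. Then
$$\|\psi\|^2\le\mathcal N_U(\psi)\le d^{\beta/\alpha}\|\psi\|^2. \tag{2}$$
For a probability density $\nu$ on $\mathbb R^{nm}$, define the *loss*
$$\Delta_U(\psi,\nu)=\frac1\beta\int\nu(x)\log\frac{\nu(x)\,\mathcal N_U(\psi)}{\mathcal N_U(\psi(x))}\,dx .$$
If $\nu(x)=\|\psi(x)\|^2$ and $\beta\to0$, the loss tends to the entanglement entropy of $\psi$ minus the average entropy left after $x$ is measured. Allowing other densities $\nu$ is what gives a strong converse. The next lemma is proved in Appendix B.

**Lemma 2.** *(1) We have $\int\mathcal N_U(\psi(x))\,dx\le\mathcal N_U(\psi)$. Hence $\Delta_U$ is well defined in $[0,\infty]$.*

*(2) Split the letters as $x=(x',x'')$, and let $\nu'$ be the marginal of $x'$. Then*
$$\Delta_U(\psi,\nu)=\Delta_U(\psi,\nu')+\int\nu'(x')\,\Delta_U\big(\psi(x',\cdot),\nu(\cdot|x')\big)\,dx'.$$
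*In the first term, $\psi$ is viewed as a function of $x'$, with $x''$ absorbed into the spaces $\mathcal K_v$.*

*(3) The loss is additive under tensor products. It is unchanged when an orthogonal $m\times m$ matrix is applied to the letters of both $\psi$ and $\nu$.*

The central estimate is Theorem 1, proved in Appendix C. Its constants do not depend on the amplitude or its rank.

**Theorem 1.** *Fix $K\succ0$, a cut $U$ and $\eta>0$. There are $\beta_0>0$ and a weak neighborhood $\mathcal B$ of $N(0,K)$ with the following property. If $\beta\le\beta_0$ and some translate of $\nu$ lies in $\mathcal B$, then every one-letter amplitude $\psi$ of finite Schmidt rank satisfies*
$$\Delta_U(\psi,\nu)\ge S_U(K)-\eta .$$

### C. Multi-cut case: one Gaussian for all cuts

Conditioned on the common source, the outputs need not be nearly Gaussian, so Theorem 1 does not apply directly. We must also obtain the same $K$ for every cut.

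An $m$-letter *ensemble* consists of a random variable $W$ in a standard Borel space, amplitudes $\psi_W$ and densities $\nu_W$, all jointly measurable. Put $\bar\nu=\mathbb E\nu_W$. Given weights $\mu_U>0$, the cost of the ensemble is
$$F_\beta=\mathbb E\,D(\nu_W\|\gamma_\Sigma^{\otimes m})+\sum_U\mu_U\,\mathbb E\,\Delta_U(\psi_W,\nu_W)+\frac1\beta D(\bar\nu\|\gamma_\Sigma^{\otimes m}). \tag{3}$$
Let $\Phi_\beta$ be the infimum of $F_\beta$ over one-letter ensembles, and let
$$\Phi_*(\Sigma)=\min_{0\prec K\preceq\Sigma}\Big[I(K)+\sum_U\mu_US_U(K)\Big].$$

**Theorem 2.** *Every $m$-letter ensemble has $F_\beta\ge m\Phi_\beta$. Moreover, $\liminf_{\beta\to0}\Phi_\beta\ge\Phi_*(\Sigma)$.*

The proof is in Appendix D. It works because mixing the letters is a local operation at every vertex, so it respects all cuts at once.

## IV. Rate Regions for Layered Synthesis

### A. Tree networks

In a tree, write $S_e=S_U$, where $U$ is either component left by deleting $e$. Our main result is proved in Appendix E.

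**Theorem 3.** *Let the network be a tree and let $\Sigma\succ0$. Then $(R,\mathbf Q)\in\mathcal R$ if and only if some $K$ with $0\prec K\preceq\Sigma$ satisfies*
$$R\ge\tfrac12\log\frac{\det\Sigma}{\det K},\qquad Q_e\ge S_e(K)\quad\text{for all }e\in E. \tag{4}$$
*The whole region is obtained by schemes that use each edge once, directed away from an arbitrarily chosen root.*

*If $(R,\mathbf Q)\notin\mathcal R$, there is $\delta>0$ such that, for every $N$, every $(N,R,\mathbf Q)$ scheme has error at least $1-e^{-N\delta}$.*

The optimal scheme writes $\mathbf X=\mathbf Y+\mathbf Z$, with independent $\mathbf Y\sim N(0,\Sigma-K)$ and $\mathbf Z\sim N(0,K)$. The common source selects a codeword for $\mathbf Y$. The links distribute the positive amplitude $\sqrt{\gamma_K}$, which yields $\mathbf Z$.

*Remark 1.* At $\mathbf Q=0$, the matrix $K$ must be block diagonal over the vertices, and (4) becomes the classical determinant problem for Wyner's common information. A sign codeword as in [1] is part of $W$. When all outputs are leaves, the first-layer sum rate of [1] equals $I(K)$ for $K$ the covariance of the leaf noises. It is therefore optimal exactly when that matrix has the largest determinant among diagonal $K\preceq\Sigma$.

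*Remark 2.* No amplitude with $\|\psi(x)\|^2=\gamma_\Sigma(x)$, of any rank, has entanglement entropy below $S_U(\Sigma)$. Otherwise, compressing its copies would contradict Theorem 3 for two vertices. In the language of [9], the entanglement of purification of a Gaussian law equals $S_U(\Sigma)$ and needs no regularization.

### B. The case of latent Gaussian trees

Now let the network be the latent tree itself. Each vertex carries one variable of unit variance, and the edge correlations satisfy $0<|\rho_{uv}|<1$. Observed vertices own their variables. For each directed edge put $m_{u\to v}=1$ if $u$ is observed, and otherwise define it by
$$\frac{m_{u\to v}}{1-m_{u\to v}}=\sum_{w\sim u,\ w\ne v}\frac{\rho_{uw}^2m_{w\to u}}{1-\rho_{uw}^2m_{w\to u}} .$$

**Corollary 1.** *For such a tree, $(0,\mathbf Q)\in\mathcal R$ if and only if every edge $e=\{u,v\}$ satisfies*
$$Q_e\ge G(c_e),\qquad\tanh c_e=|\rho_{uv}|\sqrt{m_{u\to v}\,m_{v\to u}} .$$

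*Proof.* If $R=0$, then (4) forces $K=\Sigma$. The branches at a hidden vertex are independent given its variable, so their signal-to-noise ratios add. By induction, $m_{u\to v}$ is the variance of the conditional mean of the variable at $u$, given the outputs on its side of $e$. By the Markov property, the cross-covariance across $e$ has rank at most one, and its canonical correlation is the stated product. ∎

The mutual information across $e$ is $\log\cosh c_e$. By (1), $G(c)-\log\cosh c$ increases from $0$ to $1-\log2$. So all edges can operate simultaneously within $0.307$ nats of their mutual informations, whatever the size of the tree.

With classical links and $R=0$, the messages crossing $e$ make its two sides conditionally independent. Their rate is then at least the Wyner common information $c_e$ [5], [6]. Since $G(c)\sim\frac{c^2}{2}\log\frac1c$ as $c\to0$, the saving on weak edges is nearly quadratic.

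**Example 1.** Consider a star with a hidden center and $n\ge2$ unit-variance leaves of pairwise correlation $\rho\in(0,1)$. Give all links the same rate $Q$, and put $C=\frac12\log\frac{1+(n-1)\rho}{1-\rho}$. The region is
$$Q\ge G(c),\qquad\sinh c=\frac{2\sqrt{n-1}}{n}\,\sinh\big((C-R)_+\big). \tag{5}$$

To see this, note that the matrices satisfying (4) form a compact set that is invariant under permutations. It is closed under the geometric mean $\#$ of Appendix A. Since $\operatorname{tr}(K\#K')<\frac12\operatorname{tr}(K+K')$ for $K\ne K'$, its element of least trace is unique, and hence permutation invariant.

Let this element have eigenvalue $u$ on the all-ones vector and $v$ on the orthogonal complement. From $\cosh^2c=K_{11}(K^{-1})_{11}$ we get $\sinh c=\frac{2\sqrt{n-1}}n\,|\sinh(\frac12\log\frac uv)|$. The constraints $K\preceq\Sigma$ and $I(K)\le R$ give $\frac12\log\frac uv\ge C-R$. Lowering only the top eigenvalue of $\Sigma$ attains (5).

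A two-party bound applied to each edge would allow $Q=0$ as soon as $R\ge\operatorname{artanh}\sqrt\rho$. The true threshold $C$ grows like $\frac12\log n$.

### C. The case with cycles

Let $\mathcal O$ be the set of $(R,\mathbf Q)$ such that $(R,(Q(U))_{U\subset V})\in\mathcal C$. The following is proved in Appendix F.

**Theorem 4.** *For every connected network and every $\Sigma\succ0$, we have $\mathcal R\subset\mathcal O$, and the exponential error bound of Theorem 3 holds outside $\mathcal O$. There is a universal constant $C_0$ such that $(R,\mathbf Q)\in\mathcal O$ implies $(R,\,C_0\log|V|\cdot\mathbf Q)\in\mathcal R$.*

## V. Conclusion

On a tree with quantum links and one common source, layered synthesis of a nonsingular Gaussian vector is optimal. Interaction, non-Gaussian states and choices of sign do not enlarge the region (4). We have not determined the region for purely classical links, the exact region for networks with cycles, or the best exponent $\delta$.

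## Appendix A: Proof of Lemma 1

(1) Invertible linear changes of variables on the two sides act as local unitaries on $L^2$. They reduce $N(0,K)$ to independent canonical pairs and independent single variables. It thus suffices to treat one pair with correlation $\tanh c$.

Put $\tau=\tanh(c/2)$, so that $\tanh c=2\tau/(1+\tau^2)$. After both variables are rescaled, Mehler's formula writes the square root of the density as $\sqrt{1-\tau^2}\sum_{k\ge0}\tau^kh_k(x)h_k(x')$, where the $h_k$ are the orthonormal Hermite functions. The Schmidt weights are geometric with mean $\tau^2/(1-\tau^2)=\sinh^2(c/2)$. Their entropy is $G(c)$.

(2) For each $R$, the set $\{0\prec K\preceq\Sigma:I(K)\le R\}$ is compact, and $S_U$ is continuous. So $\mathcal C$ is closed, and it suffices to prove midpoint convexity. We use the geometric mean
$$K\#K'=K^{1/2}(K^{-1/2}K'K^{-1/2})^{1/2}K^{1/2}.$$
It is monotone in both arguments and commutes with congruences [20, Ch. 4]. From the formula, it commutes with exterior powers, and $(aK)\#(a'K')=\sqrt{aa'}\,K\#K'$. If $K,K'\preceq\Sigma$, then $K\#K'\preceq\Sigma$ and $I(K\#K')=\frac12(I(K)+I(K'))$.

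The number $\exp(2\sum_{j\le k}c_j(K))$ is the product of the $k$ largest eigenvalues of $K^{-1}JKJ$. Equivalently, it is the least $a$ with $\wedge^k(JKJ)\preceq a\wedge^kK$. Taking the geometric mean of these inequalities for $K$ and $K'$ gives
$$\sum_{j\le k}c_j(K\#K')\le\sum_{j\le k}\tfrac12\big(c_j(K)+c_j(K')\big)\quad\text{for all }k.$$
This is a weak majorization. Since $G$ is increasing and convex, $S_U(K\#K')\le\frac12(S_U(K)+S_U(K'))$. ∎

## Appendix B: Proof of Lemma 2

(1) The map $\sigma\mapsto(\operatorname{tr}\sigma^\alpha)^{1/\alpha}$ on positive semidefinite matrices is concave and homogeneous, hence superadditive. Let $x_U$ denote the variables owned by $U$. The reduced operator of $\psi$ on the other side is the integral over $x_U$ of the reduced operators of $\psi(x_U,\cdot)$, and these all act on one finite-dimensional space. Thus $\mathcal N_U(\psi)\ge\int\mathcal N_U(\psi(x_U,\cdot))\,dx_U$. Repeat with the sides exchanged.

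It follows that the reciprocal of the ratio inside the logarithm defining $\Delta_U$ has $\nu$-mean at most one. So the logarithm has an integrable negative part and, by Jensen's inequality, a nonnegative mean.

(2) The ratio factors as
$$\frac{\nu'(x')\,\mathcal N_U(\psi)}{\mathcal N_U(\psi(x',\cdot))}\cdot\frac{\nu(x''|x')\,\mathcal N_U(\psi(x',\cdot))}{\mathcal N_U(\psi(x',x''))}.$$
Both logarithms have integrable negative parts, so their means add. If $\psi(x',\cdot)=0$ with positive $\nu'$-probability, both sides of the identity are infinite.

(3) The quantity $\mathcal N_U$ is multiplicative under tensor products. An orthogonal mixing of letters preserves Lebesgue measure and is a product of unitaries at the separate vertices. ∎

## Appendix C: Proof of Theorem 1

We drop the subscript $U$. If $S(K)=0$, Lemma 2 suffices. Otherwise let $\xi=\xi(x)\in\mathbb R^{2k}$ list the pairs of canonical variables of $K$ that have positive correlation. Each pair consists of one linear function of the coordinates on each side of the cut. Under $N(0,K)$ the pairs are independent, with unit variances and correlations $\tanh c_j$.

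We observe $\xi$ gradually through Gaussian noise and bound the entanglement lost at each instant.

**Step 1: A convex function.** For $r\in[0,1]$ let
$$\kappa(r)=\int_0^\infty\frac{r^2\,du}{1+r\cosh u},\qquad\text{so that}\quad\kappa(\operatorname{sech}\theta)=\frac{\theta}{\sinh\theta\cosh\theta}.$$
The second formula follows from $\int_0^\infty du/(\cosh u+\cosh\theta)=\theta/\sinh\theta$. The integrand is increasing and convex in $r$, and $\kappa(0)=0$. Every tangent line of $\kappa$ therefore has the form $ar-b$ with $a,b\ge0$.

Call a $2k\times2k$ matrix $P$ *admissible* if it is block diagonal over the pairs, and each block has the form $\left(\begin{smallmatrix}-b&a\\a&-b\end{smallmatrix}\right)$ with $a,b\ge0$ and $ar-b\le\kappa(r)$ on $[0,1]$. The zero matrix is admissible.

**Step 2: A differential inequality.** Assume for now that $\psi$ and $\nu$ are supported in a bounded box, and that $\Delta(\psi,\nu)<\infty$. Put
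$$e_{z,t}(x)=\exp\big(z\cdot\xi-\tfrac t2|\xi|^2\big),\qquad\varphi(z,t)=\log\mathcal N\big(\sqrt{e_{z,t}}\,\psi\big).$$
The multiplier is a product of positive functions of the two sides, so it preserves the Schmidt rank. The Schmidt weights are then the eigenvalues of a positive definite matrix that depends smoothly on $(z,t)$. Hence $\varphi$ is smooth. We claim that, for every admissible $P$,
$$\partial_t\varphi+\tfrac12|\nabla\varphi|^2+\tfrac12\operatorname{tr}\nabla^2\varphi\le-\tfrac\beta2\operatorname{tr}(P\nabla^2\varphi). \tag{6}$$

Fix $(z,t)$, and write $\sqrt{e_{z,t}}\,\psi=\sum_i\sqrt{p_i}\,a_i\otimes b_i$. Rescaling $\psi$ changes $\varphi$ by a constant, so we may assume $\sum p_i^\alpha=1$. Fix one pair $(X,Y)$ of coordinates of $\xi$, viewed as multiplication operators. Define
$$\bar x=\sum_ip_i^\alpha\langle a_i,Xa_i\rangle,\qquad x_{ij}=\langle a_i,(X-\bar x)a_j\rangle,\qquad v_X=\sum_ip_i^\alpha\|(X-\bar x)a_i\|^2 .$$
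Define $\bar y$, $y_{ij}$ and $v_Y$ in the same way from $Y$ and the $b_i$.

Increase the two corresponding coordinates of $z$ by $s$ and $s'$. Apart from a factor $e^{s\bar x+s'\bar y}$, the new Schmidt weights are the eigenvalues of
$$H=M(s)\,\Lambda^{1/2}M'(s')^{\mathsf T}\Lambda^{1/2}.$$
Here $\Lambda=\operatorname{diag}(p_i)$, $M(s)_{ij}=\langle a_i,e^{s(X-\bar x)}a_j\rangle$ and $M'(s')_{ij}=\langle b_i,e^{s'(Y-\bar y)}b_j\rangle$.

Write $[h]_{ij}=(h(p_i)-h(p_j))/(p_i-p_j)$, read as $h'(p_i)$ when $p_i=p_j$. At $s=s'=0$,
$$\begin{aligned}
\partial_s\operatorname{tr}f(H)&=\sum_ip_if'(p_i)\,x_{ii},\\
\partial_s^2\operatorname{tr}f(H)&=\sum_ip_if'(p_i)\|(X-\bar x)a_i\|^2+\sum_{i,j}p_ip_j[f']_{ij}|x_{ij}|^2,\\
\partial_s\partial_{s'}\operatorname{tr}f(H)&=\sum_{i,j}\sqrt{p_ip_j}\,[pf'(p)]_{ij}\,x_{ij}y_{ij}.
\end{aligned}$$
For monomials $f$, these follow by expanding the product. They extend to $f(p)=p^\alpha$ by polynomial approximation on a complex neighborhood of the spectrum. For this $f$ the first expression vanishes.

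Put $\theta=\theta_{ij}=\frac12|\log(p_i/p_j)|$ and $h_{ij}=(p_ip_j)^{\alpha/2}$. Functions of $\theta$ are extended to $\theta=0$ by continuity. We obtain $\varphi_s=\bar x$ and
$$\varphi_{ss}=v_X-\sum_{i,j}h_{ij}\frac{\sinh\beta\theta}{\sinh\theta}|x_{ij}|^2,\qquad
\varphi_{ss'}=\sum_{i,j}h_{ij}\frac{\sinh\alpha\theta}{\sinh\theta}\,x_{ij}y_{ij}, \tag{7}$$
with the symmetric formulas for $\varphi_{s'}$ and $\varphi_{s's'}$. The same first-order computation in $t$ gives
$$\partial_t\varphi=-\tfrac12\sum_{\text{pairs}}(v_X+\bar x^2+v_Y+\bar y^2). \tag{8}$$

Bessel's inequality and the symmetry $|x_{ij}|=|x_{ji}|$ give $v_X\ge\sum_{i,j}h_{ij}\cosh(\alpha\theta)|x_{ij}|^2$. Also,
$$\cosh\alpha\theta-\frac{\sinh\beta\theta}{\sinh\theta}=\sinh\alpha\theta\coth\theta .$$
Set $\omega_{ij}=h_{ij}\sinh\alpha\theta\coth\theta\,(|x_{ij}|^2+|y_{ij}|^2)\ge0$. Then (7) implies
$$\varphi_{ss}+\varphi_{s's'}\ge\sum\omega_{ij},\qquad2|\varphi_{ss'}|\le\sum\omega_{ij}\operatorname{sech}\theta .$$
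Since $\sinh\beta\theta\ge\beta\theta$ and $\sinh\alpha\theta\le\sinh\theta$, it follows that
$$\begin{aligned}
v_X+v_Y-\varphi_{ss}-\varphi_{s's'}&=\sum\omega_{ij}\frac{\sinh\beta\theta}{\sinh\alpha\theta\cosh\theta}\ \ge\ \beta\sum\omega_{ij}\,\kappa(\operatorname{sech}\theta)\\
&\ge\beta\big[2a\varphi_{ss'}-b(\varphi_{ss}+\varphi_{s's'})\big].
\end{aligned}$$
Summing over the pairs and using (8) proves (6). These formulas also show that the derivatives appearing in (6) are bounded, because $\xi$ is bounded on the box.

**Step 3: Integration along the observation.** Let $\mathbf x\sim\nu$, let $\zeta_t$ be an independent standard Brownian motion in $\mathbb R^{2k}$, and put $Z_t=t\,\xi(\mathbf x)+\zeta_t$. Given $Z_t=z$, the density of $\mathbf x$ is proportional to $e_{z,t}\nu$.

Let $\varphi_\nu=\log\int e_{z,t}\,\nu$. Its gradient $\hat\xi$ and Hessian $\Gamma$ are the posterior mean and covariance of $\xi$, and $\partial_t\varphi_\nu+\frac12|\hat\xi|^2+\frac12\operatorname{tr}\Gamma=0$. Subtract this identity from (6). The function $\chi=\varphi-\varphi_\nu$ then satisfies
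$$\partial_t\chi+\hat\xi\cdot\nabla\chi+\tfrac12\operatorname{tr}\nabla^2\chi\le-\tfrac\beta2\operatorname{tr}(P\Gamma)-\tfrac12|\nabla\chi|^2-\tfrac\beta2\operatorname{tr}(P\nabla^2\chi).$$

By Itô's formula and conditioning on $Z_t$, the mean of the left side at $(Z_t,t)$ is $\frac d{dt}\mathbb E\chi(Z_t,t)$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}(P\nabla^2\chi)=t^{-1}\mathbb E[P\zeta_t\cdot\nabla\chi]$. Completing the square,
$$\frac d{dt}\mathbb E\chi(Z_t,t)\le-\frac\beta2\operatorname{tr}\big(P\,\bar\Gamma_t(\nu)\big)+\frac{\beta^2\operatorname{tr}P^2}{8t}, \tag{9}$$
where $\bar\Gamma_t(\nu)=\mathbb E\operatorname{Cov}(\xi|Z_t)$.

At the start, $\chi(0,0)=\log\mathcal N(\psi)$. Lemma 2(1), applied to $\sqrt{e_{z,t}}\,\psi$, gives
$$e^{\chi(Z_t,t)}\ge\mathbb E\Big[\frac{\mathcal N(\psi(\mathbf x))}{\nu(\mathbf x)}\,\Big|\,Z_t\Big].$$
By Jensen's inequality, $\chi(0,0)-\mathbb E\chi(Z_t,t)\le\beta\Delta(\psi,\nu)$.

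Let $P_t$ be a continuous admissible family on $[t_0,t_1]\subset(0,\infty)$. Integrate (9), using $P=0$ before time $t_0$. This gives
$$\Delta(\psi,\nu)\ge\mathcal L(\nu)-\frac\beta8\int_{t_0}^{t_1}\frac{\operatorname{tr}P_t^2}{t}\,dt,\qquad\mathcal L(\nu)=\frac12\int_{t_0}^{t_1}\operatorname{tr}\big(P_t\bar\Gamma_t(\nu)\big)\,dt. \tag{10}$$

**Step 4: Continuity.** For any law $\nu$, let $h(z)=\mathbb E[\zeta_t|Z_t=z]$. Then
$$\bar\Gamma_t(\nu)=t^{-2}\big(t\,\mathrm{Id}-\mathbb E\,h(Z_t)h(Z_t)^{\mathsf T}\big),\qquad0\preceq\bar\Gamma_t\preceq t^{-1}\mathrm{Id}.$$
When laws converge weakly, the densities of $Z_t$ converge pointwise, hence in $L^1$, and the functions $h$ converge pointwise. Moreover, $\mathbb E|h(Z_t)|^4\le\mathbb E|\zeta_t|^4$. So $\bar\Gamma_t$ converges, and $\mathcal L$ is weakly continuous. It is also translation invariant.

We can now remove the support assumption from (10). Suppose $\Delta(\psi,\nu)<\infty$. Restrict $\psi$ to growing boxes and condition $\nu$ on them. The Schmidt rank does not increase, so the values $\mathcal N(\psi\mathbf 1_{\rm box})$ converge to $\mathcal N(\psi)$. The losses then converge by dominated convergence, and $\mathcal L$ converges by continuity.

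**Step 5: The Gaussian value.** Take $\nu=\gamma_K$, and consider a pair with correlation $r=\tanh c$. Its posterior covariance is deterministic. Its eigenvalues in the sum and difference directions are
$$u_t=\big(t+(1+r)^{-1}\big)^{-1},\qquad v_t=\big(t+(1-r)^{-1}\big)^{-1}.$$
The posterior correlation is $r_t=(u_t-v_t)/(u_t+v_t)=\tanh c(t)$, where $c(t)=\frac12\log(u_t/v_t)$. Thus $c'(t)=-\frac12(u_t+v_t)r_t$, $c(0)=c$ and $c(\infty)=0$.

Choose the block of $P_t$ from the tangent of $\kappa$ at $r_t$. By (1), $G'(c(t))=\kappa(r_t)/r_t$. The pair therefore contributes
$$\tfrac12(u_t+v_t)\,\kappa(r_t)=-\frac d{dt}G(c(t))$$
to the integrand of $\mathcal L(\gamma_K)$.

For $t_0$ small and $t_1$ large, we get $\mathcal L(\gamma_K)>S(K)-\eta/2$. Let $\mathcal B$ be the weakly open set where $\mathcal L>S(K)-\eta/2$. Choose $\beta_0$ so that the subtracted term in (10) is at most $\eta/2$. ∎

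## Appendix D: Proof of Theorem 2

**Splitting into letters.** Take an $m$-letter ensemble of finite cost. Given $W$, draw $(X^1,\dots,X^m)$ from $\nu_W$. Define a one-letter ensemble $\mathcal E_j$ as follows. Its conditioning variable is $(W,X^1,\dots,X^{j-1})$. Its density is the conditional density of $X^j$. Its amplitude is $x\mapsto\psi_W(X^1,\dots,X^{j-1},x,\cdot)$, with the later letters absorbed into the spaces $\mathcal K_v$.

The first two terms of (3) split exactly, by the chain rule for relative entropy and Lemma 2(2). The third is at least the sum of its values on the marginals, because $\gamma_\Sigma^{\otimes m}$ is a product. Hence
$$F_\beta\ge\sum_{j=1}^mF_\beta(\mathcal E_j)\ge m\Phi_\beta. \tag{11}$$

**Rotation.** We may assume that $\liminf\Phi_\beta$ is finite, and we work along a sequence $\beta\to0$ that attains it. Choose one-letter ensembles of cost at most $\Phi_\beta+\beta$, with samples $X$. We suppress their dependence on $\beta$.

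All terms of (3) are nonnegative, so $D(\bar\nu\|\gamma_\Sigma)\to0$. For a small fixed $a>0$, the variational formula for relative entropy gives
$$a\,\mathbb E\big[|X|^2;|X|>L\big]\le D(\bar\nu\|\gamma_\Sigma)+\log\int e^{a|x|^2\mathbf 1\{|x|>L\}}\gamma_\Sigma(x)\,dx .$$
The last term tends to zero as $L\to\infty$. Thus $|X|^2$ is uniformly integrable along the sequence, and $\operatorname{Cov}X\to\Sigma$.

Let $m=\lceil\beta^{-1/2}\rceil$. Take $m$ independent copies of the ensemble, and mix the letters by an orthogonal matrix whose first row is $m^{-1/2}(1,\dots,1)$. By Lemma 2(3) and the invariance of $\gamma_\Sigma^{\otimes m}$, the cost is at most $m(\Phi_\beta+\beta)$. In (11), the last $m-1$ terms are each at least $\Phi_\beta$. Therefore
$$F_\beta(\mathcal E_1)\le\Phi_\beta+m\beta=\Phi_\beta+o(1). \tag{12}$$
The ensemble $\mathcal E_1$ has conditioning variable $\mathbf W=(W^1,\dots,W^m)$ and sample $X'=m^{-1/2}\sum_jX^j$.

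**The first term.** Put $K_\beta=\mathbb E\operatorname{Cov}(X|W)=\mathbb E\operatorname{Cov}(X'|\mathbf W)$. Since $K_\beta\preceq\operatorname{Cov}X$, we may pass to a subsequence with $K_\beta\to K\preceq\Sigma$.

Gaussians maximize entropy for a given covariance, and $\log\det$ is concave. So the first term of $F_\beta(\mathcal E_1)$ is at least
$$I(K_\beta)+\tfrac12\big(\operatorname{tr}(\Sigma^{-1}\operatorname{Cov}X)-n\big)=I(K_\beta)+o(1).$$
By (12) this is bounded above. Hence $K\succ0$.

**The loss terms.** Let $T=X-\mathbb E[X|W]$. The variables $|T|^2$ are uniformly integrable, and so are the matrices $\operatorname{Cov}(X|W)$.

Given $\mathbf W$, the vector $X'-\mathbb E[X'|\mathbf W]$ is a sum of $m$ independent centered terms. Its conditional covariance is $m^{-1}\sum_j\operatorname{Cov}(X^j|W^j)$. This tends to $K$ in probability, by the weak law for uniformly integrable arrays with i.i.d. rows. For each $\epsilon>0$, the conditional Lindeberg sum has mean $\mathbb E[|T|^2;|T|>\epsilon\sqrt m]\to0$.

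Apply the Lindeberg–Feller theorem along almost surely convergent subsequences. It shows that, for every weak neighborhood $\mathcal B$ of $N(0,K)$, the centered conditional law of $X'$ lies in $\mathcal B$ with probability tending to one. By Theorem 1 and $\Delta_U\ge0$, the mean loss of $\mathcal E_1$ across each cut $U$ has lower limit at least $S_U(K)$.

Combining these bounds with (12),
$$\liminf_{\beta\to0}\Phi_\beta\ge I(K)+\sum_U\mu_US_U(K)\ge\Phi_*(\Sigma).\qquad∎$$

## Appendix E: Proof of Theorem 3

**Achievability.** Since $\mathcal R$ is closed, assume that the inequalities in (4) are strict.

The soft covering lemma [3], [4] says that a uniformly chosen word from a suitable codebook, of any rate above the mutual information, gives a memoryless channel an output whose total variation distance from the i.i.d. output vanishes. Apply it to $\mathbf Y\sim N(0,\Sigma-K)$ and additive noise $N(0,K)$. The mutual information is $I(K)<R$. Every vertex can read its coordinates of the codeword from $W$. It remains to generate the noise with vanishing error.

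The root prepares $\Psi=(\sqrt{\gamma_K})^{\otimes N}$. Consider the registers owned by the vertices below an edge $e$. By Lemma 1 and the law of large numbers, they admit a typical projector $\Pi_e$ of rank at most $e^{NQ_e}$ with $\epsilon_e=\|(1-\Pi_e)\Psi\|^2\to0$ [21].

Let $\mathcal T_e$ be the channel that measures $\Pi_e$ and, on failure, substitutes a fixed state in its range. Its output fits through the link. It moves the state $\Psi$ by at most $2\sqrt{\epsilon_e}+\epsilon_e$ in trace norm.

Going down the tree, each vertex keeps its own registers. For each child edge $e$, it applies $\mathcal T_e$ and sends the result. Channels contract the trace norm, so the final state is within $\sum_e(2\sqrt{\epsilon_e}+\epsilon_e)\to0$ of $\Psi$. Each vertex measures its position coordinates and adds its part of the codeword.

**Converse.** We prove the error bound for any network and any $(R,\mathbf Q)\notin\mathcal O$. On a tree, this includes every point for which no $K$ satisfies (4).

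By Lemma 1, a hyperplane strictly separates $(R,(Q(U))_U)$ from $\mathcal C$. Its weights are nonnegative, because $\mathcal C$ is upward closed. They can be increased slightly, because $\mathcal C$ lies in the nonnegative orthant. After normalizing, we have $\mu_U>0$ with
$$R+\sum_U\mu_UQ(U)<\Phi_*(\Sigma). \tag{13}$$

If $\Sigma\preceq\Sigma'\preceq a\Sigma$, replacing $K$ by $K/a$ shows that $\Phi_*(\Sigma)\le\Phi_*(\Sigma')+\frac n2\log a$. So (13) still holds for $\Sigma+\eta\,\mathrm{Id}$ when $\eta>0$ is small. Let the vertices add independent $N(0,\eta)$ noise to every output. The error with respect to the new target is no larger than the original error. From now on, $\Sigma$ denotes the new covariance. By Theorem 2, we can fix $\beta$ and $\delta'>0$ such that
$$\Phi_\beta\ge R+\frac1\alpha\sum_U\mu_UQ(U)+\delta'. \tag{14}$$
These choices do not depend on $N$ or on the scheme.

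Fix a scheme and a value $W=w$. Dilate each local operation to an isometry, with the environment kept at that vertex. Dilate each final measurement to a projective one. The final state is then pure. Sending a register of dimension $d$ across a cut multiplies the Schmidt rank by at most $d$. So the rank across $U$ is at most $e^{NQ(U)}$.

The outputs of vertex $v$ before the added noise are commuting self-adjoint operators $\hat X_v$. At each vertex apply the isometry
$$\phi\longmapsto\Big(x_v\mapsto\sqrt{\gamma_{\eta\,\mathrm{Id}}(x_v-\hat X_v)}\ \phi\Big).$$
This gives an $N$-letter amplitude $\psi_w$ of norm one with the same Schmidt ranks. The density of the noisy outputs given $w$ is $q_w(x)=\|\psi_w(x)\|^2$.

Let $q=\mathbb Eq_W$ and $p=\gamma_\Sigma^{\otimes N}$. Write $\int\min(p,q)=e^{-L}$, so that the error is $1-e^{-L}$. Define a new joint law of $W$ and the outputs by
$$\nu(w,x)=e^{L}\min\big(p(x),q(x)\big)\,q(w|x).$$
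Its marginal satisfies $\bar\nu\le e^Lp$, and $\nu(w,x)\le e^Lq(w,x)$. With expectations taken under the new law,
$$D(\bar\nu\|p)\le L,\qquad\mathbb E\,D(\nu_W\|q_W)\le L,\qquad\mathbb E\,D(\nu_W\|p)\le NR+L.$$
For the last bound, the left side equals $D(\bar\nu\|p)$ plus the mutual information between $W$ and the outputs.

By (2), $\mathcal N_U(\psi_w)\le e^{NQ(U)\beta/\alpha}$ and $\mathcal N_U(\psi_w(x))\ge q_w(x)$. Hence
$$\mathbb E\,\Delta_U(\psi_W,\nu_W)\le\frac{NQ(U)}\alpha+\frac L\beta .$$
Theorem 2 now gives
$$N\Phi_\beta\le NR+\frac N\alpha\sum_U\mu_UQ(U)+L\Big(1+\frac{1+\sum_U\mu_U}\beta\Big).$$
Together with (14), this yields $L\ge N\delta$, where $\delta=\delta'/\big(1+(1+\sum_U\mu_U)/\beta\big)>0$. ∎

## Appendix F: Proof of Theorem 4

The converse was proved in Appendix E. For achievability we use Räcke's theorem [22], in the form given in [23, Sec. 15.2].

The theorem concerns a connected graph with positive capacities $Q_e$. It provides finitely many trees $T_i$ on $V$, weights $\lambda_i>0$ with sum one, and a path in the graph joining the ends of each tree edge. Give each tree edge the capacity $Q(U)$, where $U$ is the cut it defines. If every edge of every $T_i$ sends $\lambda_i$ times its capacity along its path, then each graph edge $e$ carries at most $C_0\log|V|\cdot Q_e$.

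Let $(R,\mathbf Q)\in\mathcal O$, with matrix $K$. Since $\mathcal R$ is closed, we may assume that all $Q_e>0$. The same $K$ satisfies (4) on every $T_i$ with the capacities just defined. Synthesize a fraction $\lambda_i$ of the samples on $T_i$ by Theorem 3, using independent parts of the common source, and relay each register along its path. The total common rate is $R$, and the rate on edge $e$ is at most $C_0\log|V|\cdot Q_e$. The error is at most a finite sum of vanishing errors. ∎
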